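# Faulty k-Center in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Faulty k-Center problem one chooses k centers among n points of a metric space. Each chosen center is then open independently with its own probability, and the goal is to minimize the expected largest distance from a point to an open center. Fox, Huang, and Raichel introduced the problem and gave a 5-approximation that runs in $O(8^kkn)$ time. We remove the exponential dependence on k and lower the ratio. For every fixed $\varepsilon>0$, we give a deterministic $(\alpha+\varepsilon)$-approximation, where $\alpha=2/(1-e^{-4/5})<3.632$. Its running time is linear in n and polynomial in k, with a degree depending on ε. We also give a $(3+\varepsilon)$-approximation in $(2/\varepsilon)^{O(k^2)}n$ time, for $0<\varepsilon\le1$. Both results allow arbitrary metrics and probabilities. They assume that the cost charged when all centers fail is at least the optimal 1-center radius.

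**Keywords and phrases** k-center, unreliable facilities, approximation algorithms, stochastic optimization

## 1 Introduction

When facilities can fail, a placement should be judged by how well its surviving facilities serve the clients. Fox, Huang, and Raichel [6] formalized this as *clustering with faulty centers*. Every input point has a probability of being open if it is selected, and clients travel to the nearest open center. In the k-center version, the objective is the expected length of the longest such trip.

This objective is difficult to handle when k is large. A solution has $2^k$ realizations, and the expectation of a maximum does not split into contributions of individual clients. Moreover, rare failures that force very long trips can matter as much as common failures that force short ones. The algorithm of [6] for general metrics enumerates $O(4^k)$ candidate solutions, together with all realizations of each. Here we show that both enumerations can be avoided, and that a better ratio can be obtained at the same time.

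### Related Work

Without failures, k-center has a 2-approximation by Gonzalez [8]. When only some locations may be opened, Hochbaum and Shmoys [10] obtain a 3-approximation by opening one center near each point of a net. Chuzhoy et al. [3] proved that metric k-center with costs is NP-hard to approximate below 3. Their instances use costs only to forbid some points from being centers (see [18] for a recent use of this hardness). Giving probability 0 to forbidden points and 1 to all others shows that ratios below 3 are NP-hard for Faulty k-Center too.

To our knowledge, the 5-approximation of [6, Theorem 10] is the best previous result for Faulty k-Center in general metrics, and no polynomial time constant factor approximation has been published. The same paper gives approximation schemes in fixed Euclidean dimension, with running times exponential in k, for the center, median, and means objectives. We consider only the center objective.

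Other models treat uncertainty differently. Fault tolerant k-center [12, 13] charges each client the distance to its ℓth nearest center and involves no probabilities. Reliable facility location [5, 17] has random failures, but its objective is a sum over clients. In probabilistic k-center it is the clients that are random [4, 9, 11]. For that problem, Gelten et al. [7] recently gave an approximation scheme in high dimensions.

### 1.1 Preliminaries

Let $P$ be a set of $n>k$ points with a metric $d$. We work in the real RAM model, with constant time access to distances. Write $d(x,R)=\min_{z\in R}d(x,z)$, with $d(x,\emptyset)=\infty$, and write $y^+=\max(y,0)$. For nonempty $R\subseteq P$, let $f(R)=\max_{x\in P}d(x,R)$.

The value $f(\emptyset)=\Lambda$ is part of the input. The choice suggested in [6, Remark 5] is the optimal 1-center radius. We allow this or any larger value, so throughout the paper we assume
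$$\Lambda\ge\min_{c\in P}f(\{c\}).\tag{1}$$
By the triangle inequality, $f(R)\le2\Lambda$ for every $R$.

▶ **Problem 1** (Faulty k-Center [6]). *Each $z\in P$ has a probability $v_z\in[0,1]$. A realization of $C\subseteq P$ is the random subset $R$ containing each $z\in C$ independently with probability $v_z$. Find a set $C$ of $k$ points minimizing $\mathrm{cost}(C)=E_C[f(R)]$.*

Subscripts on $E$ and $\Pr$ name the set being realized. Fix an optimal solution $C^*$ with realization $R^*$, and put $T=f(R^*)$ and $\mathrm{OPT}=E[T]$.

Let $G$ be the set of k centers found by the algorithm of Gonzalez in $O(kn)$ time, and let $\rho=f(G)>0$. Since $\rho$ is at most twice the ordinary k-center optimum, (1) gives
$$\rho\le2T\quad\text{in every realization.}\tag{2}$$

### 1.2 Our Contribution

Our main result, Theorem 12, is a deterministic $(\alpha+\varepsilon)$-approximation for Faulty k-Center under (1), where $\alpha=2/(1-e^{-4/5})<3.632$. It runs in $O(nk^c)$ time, where $c$ and the hidden constant depend only on ε. The exponent is very large, so this is a result about polynomial time approximability and not a practical method. Together with [3], it places the polynomial time threshold between 3 and 3.632, unless P = NP. We do not close this gap.

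If exponential dependence on k is allowed, a short argument gives ratio $3+\varepsilon$, again under (1). This is Theorem 3.

The polynomial time algorithm starts from a net whose points have disjoint balls of radius $t$. If every ball contains an open center, the radius of the solution is at most $3t$. Three ideas deal with the remaining realizations.

- We choose the net so that each of its points is nearly a farthest point from the others. This makes a single failed ball cheap. An extra charge of $2t$ is needed only when at least two balls fail.
- Only constantly many balls fail with substantial probability, and we guess them. Every other net point is given a backup, which rarely fails along with it. This yields an upper bound on the cost that a dynamic program can handle.
- We take $t$ to be a suitable quantile of $T$. This balances the base cost $3t$ against the chance of two failures and produces the constant α.

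## 2 An FPT Approximation Algorithm

Both algorithms use the canonical subsets of [6]. Given a partition of $P$ into *classes*, call a subset *canonical* if the points it takes from each class are the most reliable ones in that class, with ties broken in a fixed order. Let $\mathrm{Canon}(Q)$ be the canonical subset with as many points in each class as $Q$. The following is the argument of [6, Lemma 6], expressed as a coupling.

▶ **Lemma 2.** *Realizations $R$ of $Q$ and $R^\circ$ of $\mathrm{Canon}(Q)$ can be coupled so that every class meeting $R$ also meets $R^\circ$.*

**Proof.** Within each class, match the points of the two sets in order of decreasing probability. Each $z\in Q$ is matched to a point $z^\circ$ with $v_{z^\circ}\ge v_z$. Decide whether both are open using one uniform random number, drawn independently for each pair. Then $z^\circ$ is open whenever $z$ is. ◀

The classes in [6] are the Voronoi cells of $G$. We refine them by recording approximate distances to all of $G$.

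▶ **Theorem 3.** *Assume (1) and let $0<\varepsilon\le1$. A set $C$ of $k$ centers with $\mathrm{cost}(C)\le(3+\varepsilon)\mathrm{OPT}$ can be computed in $(2/\varepsilon)^{O(k^2)}n$ time.*

**Proof.** Classify each point $z$ by its nearest point $a\in G$ and by the integers
$$\left\lfloor\frac{d(z,p)-d(a,p)}{\varepsilon\rho/2}\right\rfloor,\qquad p\in G.$$
Return the cheapest canonical subset of size $k$.

Each numerator lies in $[-\rho,\rho]$, so there are at most $k(4/\varepsilon+2)^k$ classes. Hence there are $(2/\varepsilon)^{O(k^2)}$ candidates. Each is evaluated in $O(2^kkn)$ time by listing its realizations.

To bound the cost, couple $R^*$ with a realization $R^\circ$ of $\mathrm{Canon}(C^*)$. If $R^*=\emptyset$, then $f(R^\circ)\le2\Lambda=2T$. Otherwise each $p\in G$ is within $T$ of a point of $R^*$. The class of that point meets $R^\circ$, so $d(p,R^\circ)\le T+\varepsilon\rho/2$. By (2),
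$$f(R^\circ)\le\rho+T+\varepsilon\rho/2\le(3+\varepsilon)T.$$
Taking expectations proves the claim. ◀

## 3 A Polynomial Time Approximation Algorithm

### 3.1 Long Distances

We first bound the effect of failures that leave a whole region without an open center.

Let $N\subseteq P$ have between 1 and $k$ points, and let $r\ge f(N)$. Assign each point of $P$ to a nearest point of $N$. For $S\subseteq N$, let $\mathrm{Vor}(S)$ be the set of points assigned to members of $S$. Call $S$ *dead* in $R$ if $R\cap\mathrm{Vor}(S)=\emptyset$. Under a solution $C$, this has probability
$$u_C(S)=\prod_{z\in C\cap\mathrm{Vor}(S)}(1-v_z).$$

Let $\mathcal K_\theta$ be the set of connected components of the graph on $N$ that joins points at distance at most θ. Let $D_\theta(R)$ count its dead components. For $b\ge0$ define
$$W_b(R)=\int_{[b,\Lambda+r)}D_\theta(R)\,d\theta,$$
which is zero if $b\ge\Lambda+r$.

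The merges of Kruskal's algorithm on $N$ form a binary tree, the *merge tree*. It has fewer than $2k$ nodes, each a subset of $N$, and these include all members of every $\mathcal K_\theta$. Let $\ell_b(S)$ be the length of $\{\theta\in[b,\Lambda+r):S\in\mathcal K_\theta\}$. Summing over the nodes gives
$$E_C[W_b]=\sum_S\ell_b(S)\,u_C(S).\tag{3}$$

The next proof uses the standard expression of spanning tree weight through component counts (see, for example, [2]).

▶ **Lemma 4.** *For every $R\subseteq P$:*

*(a) $f(R)\le2r+W_0(R)$.*

*(b) If $\theta<\Lambda+r$ and $D_\theta(R)\ge1$, then $f(R)>\theta-r$.*

**Proof.** If $R=\emptyset$, then all components are dead and $f(R)=\Lambda$, so both claims hold. Assume $R\ne\emptyset$.

For (a), the point of $N$ nearest to an optimal 1-center is within $\Lambda+r$ of every point, by (1). Thus $D_\theta=0$ for $\theta\ge\Lambda+r$. In the complete graph on $N$, contract all points that are not dead into one vertex. A minimum spanning tree of the result has exactly $D_\theta$ edges longer than θ, so its weight is $W_0$. Every point of $N$ is therefore within $W_0$ of one that is not dead. Adding $r$ at both ends proves (a).

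For (b), take $p$ in a dead component. Each $z\in R$ is assigned to some $p'$ outside that component, so $d(p,z)\ge d(p,p')-r>\theta-r$. ◀

As a first application, we estimate the scale of the optimum.

▶ **Lemma 5.** *In $nk^{O(1)}$ time one can compute a number Ω with $\mathrm{OPT}\le\Omega\le10k\,\mathrm{OPT}$.*

**Proof.** Take $N=G$ and $r=\rho$, and set
$$B=\min_{|C|=k}\max_S\ell_0(S)u_C(S),\qquad\Omega=2\rho+2kB.$$
Lemma 4(a) and (3) give $\mathrm{OPT}\le\Omega$. If $S$ is dead in $R^*$, Lemma 4(b) gives $T\ge\ell_0(S)-\rho$. Hence $B\le\mathrm{OPT}+\rho\le3\,\mathrm{OPT}$ by (2), and $\Omega\le(4+6k)\mathrm{OPT}$.

It remains to compute $B$. Fix a threshold $y$. For each node $S$ and each $j\le k$, consider the $j$-subsets of $\mathrm{Vor}(S)$ for which $\ell_0(S')u(S')\le y$ at every node $S'$ in the subtree of $S$. We find one that minimizes $u(S)$, if any exists. At a leaf, take the $j$ most reliable points. At an internal node, take the best union of entries of its children. In either case, discard the entry if it fails the test at $S$.

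This procedure decides whether $B\le y$. With strict inequalities it decides whether $B<y$. Following Megiddo's parametric search [15], run the first procedure with the unknown threshold $y=B$, and use the second to answer each comparison with $B$. The resulting set attains $B$. After selecting the $k$ most reliable points of each cell, all of this takes $k^{O(1)}$ time. ◀

### 3.2 Dispersed Nets

The algorithm will try several values of its parameters. For now, fix $\xi>0$ such that $1/\xi$ is an integer and is at least 3. Also fix a scale $\mu>0$ and an integer $i\ge1/\xi$. Define
$$\delta=\xi\mu,\qquad M=2^i\mu,\qquad\gamma=\frac{\xi}{i2^i}.\tag{4}$$
Here δ is the unit for rounding distances, $M$ separates short distances from long ones, and γ is a negligible probability. Note that $M\gamma=\delta/i$. Finally, fix $t\in\{\delta,2\delta,\dots,2\mu\}$ with $t<\Lambda$. Then $4t\le M$.

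▶ **Definition 6.** *A nonempty set $N\subseteq P$ is a* dispersed net *if:*

*(i) distinct points of $N$ are more than $2t$ apart;*

*(ii) $f(N)\le2t$;*

*(iii) whenever $p\in N$ has $d(p,N\setminus\{p\})\le2M$, every $x\in P$ satisfies*
$$d(x,N\setminus\{p\})\le d(p,N\setminus\{p\})+\delta.$$

For an ordinary net, the additive term in (iii) could be as large as $2t$. We obtain (iii) by removing a point and reinserting it farther from the rest. This move is known in computer graphics as farthest-point optimization [16].

▶ **Lemma 7.** *In $n(k+1)^{O(M/\delta)}$ time, one can find either a dispersed net of at most $k$ points, or $k+1$ points that are pairwise more than $2t$ apart.*

**Proof.** Start with a single point. If some $x$ has $d(x,N)>2t$, insert it, and stop if $N$ now has $k+1$ points. Otherwise, if $p$ and $x$ violate (iii), replace $p$ by $x$. Repeat until neither step applies. Both steps preserve (i), and an applicable step can be found in $O(nk^2)$ time.

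There are at most $k$ insertions. To count replacements, give a pair of net points at distance $y$ the level $\lceil y/\delta\rceil$. Let $n_j$ count the pairs of level $j$, for $j\le L=2M/\delta$. Replacing $p$ removes a pair of level $j=\lceil d(p,N\setminus\{p\})/\delta\rceil\le L$, and creates only pairs of level greater than $j$. So $(n_1,\dots,n_L)$ decreases lexicographically, and there are at most $(k^2+1)^L$ consecutive replacements. ◀

### 3.3 An Upper Bound on the Cost

Fix a dispersed net $N$ with $|N|\le k$. From now on we apply Section 3.1 to this net with $r=2t$, and we write $W=W_{2M}$.

The set of *failed* net points is $F(R)=\{p\in N:d(p,R)>t\}$. Put $q_p(C)=\Pr_C[p\in F]$. The closed balls of radius $t$ around net points are disjoint, so these failures are independent. The ball around $p$ is contained in $\mathrm{Vor}(\{p\})$.

Fix a subset $H\subseteq N$, whose members we call *hubs*. They will eventually be the points likely to fail. The *backup* $\nu(p)$ of a non-hub $p$ is a nearest other non-hub, if there is one. Hubs have no backup. Set
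$$b_p=\begin{cases}\min\{M,\Lambda,d(p,\nu(p))/2\}&\text{if }p\text{ has a backup},\\ \min\{M,\Lambda\}&\text{otherwise.}\end{cases}$$
Let $\psi_p(R)$ be $\min\{d(p,R),b_p\}$ rounded up to a multiple of δ, and let
$$\Psi(R)=\max\Big\{t,\ \max_{p\in N}\psi_p(R)\Big\}.$$
Then $\Psi\le M$. Since $b_p>t$, we have $p\in F$ exactly when $\psi_p>t$.

Let $Z(R)$ count the points $p$ that have a backup and satisfy $p,\nu(p)\in F$. Our upper bound is
$$U=2\Psi+t+2t\cdot\mathbf 1[|F|\ge2]+W+\delta+X,$$
where
$$X=2M\Big((i+1)\big(\mathbf 1[\Psi\ge M]+Z\big)+(|F|-i)^+\Big).$$
For the right parameters, $X$ will have negligible expectation.

▶ **Lemma 8.** *For every $R\subseteq P$ we have $f(R)\le U(R)$.*

**Proof.** Suppose first that $\Psi\ge M$ or $Z\ge1$. Every point of a dead component has failed, so $D_\theta\le|F|$. Lemma 4(a) gives
$$f(R)\le4t+2M|F|+W\le X+W.$$
If $\Psi\ge\Lambda$, then $f(R)\le2\Lambda\le2\Psi$. We may therefore assume that $\Psi<\min\{M,\Lambda\}$ and $Z=0$.

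Take $x\in P$ and a net point $p$ with $d(x,p)\le2t$. If $d(p,R)\le\Psi$, then $d(x,R)\le2t+\Psi\le2\Psi+t$.

Otherwise $p\in F$, and $\psi_p\le\Psi$ forces $b_p\le\Psi$. Hence $p$ has a backup and $d(p,\nu(p))\le2\Psi$. The backup has not failed, since $Z=0$. Thus
$$d(x,R)\le2t+2\Psi+t,$$
which suffices when $|F|\ge2$.

The remaining case is $F=\{p\}$. Since $d(p,N\setminus\{p\})\le2\Psi<2M$, Definition 6(iii) gives a net point $p'\ne p$ with $d(x,p')\le2\Psi+\delta$. This point has not failed, so $d(x,R)\le2\Psi+\delta+t$. ◀

### 3.4 The Dynamic Program

We now partition $P$ so that the quantities above can be computed one part at a time. The *owner* of $z\in P$ is a nearest non-hub, provided some non-hub lies within distance $M$ of $z$. Otherwise it is the net point to which $z$ is assigned. Let $P_S$ be the set of points with owner in $S$, and abbreviate $P_{\{p\}}$ to $P_p$. This partition has two properties.

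**(A)** For a non-hub $p$, we have $\psi_p(R)=\psi_p(R\cap P_p)$. Indeed, a point at distance less than $b_p$ from $p$ is within $M$ of $p$, and is strictly closer to $p$ than to any other non-hub.

**(B)** If $\ell_{2M}(S)>0$, then $P_S=\mathrm{Vor}(S)$. Indeed, the owner of a point and the net point to which it is assigned are at most $M+2t\le2M$ apart. They therefore lie in the same member of $\mathcal K_\theta$ for every $\theta\ge2M$.

Classify each $z$ by its owner $p$, the value $\psi_p(\{z\})$, and the values $\psi_h(\{z\})$ for $h\in H$. Canonical subsets now refer to these classes. Each $P_p$ contains at most $(M/\delta+1)^{|H|+1}$ classes.

By (A) and (B), $W$ and all the $\psi_p$ depend only on which classes meet $R$. None of them increases when more classes are met. Thus the coupling of Lemma 2 gives
$$\Psi(R^\circ)\le\Psi(R),\qquad F(R^\circ)\subseteq F(R),\qquad W(R^\circ)\le W(R).\tag{5}$$

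The *summary* of $R$ at a node $S$ of the merge tree consists of:

- the two largest entries of the list $(\psi_p(R))_{p\in S\setminus H}$, padded with zeros if necessary;
- the vector $(\psi_h(R\cap P_S))_{h\in H}$.

There are at most $\Gamma=(M/\delta+1)^{|H|+2}$ possible summaries. By (A), the summary at $S$ depends only on $R\cap P_S$. The summaries of two siblings are therefore independent, and together they determine the summary of their parent. The summary at the root determines Ψ and $\min\{|F|,2\}$.

We keep one partial solution for each rounded distribution of the summary. Dynamic programming over rounded distributions is an established technique in stochastic optimization [1, 14].

▶ **Lemma 9.** *In $O(nk^c)$ time, where $c$ and the hidden constant depend only on $\xi$, $i$, and $|H|$, one can compute a list of $k$-subsets of $P$, together with the exact value $E_C[U]$ for each member $C$. The list has the following property.*

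*Let $Q$ be a canonical $k$-subset with $E_Q[W]\le2\mu$ and $q_p(Q)\le\gamma$ for all non-hubs $p$. Then some $C$ in the list satisfies:*

*(a) $q_p(C)\le\gamma$ for all non-hubs $p$;*

*(b) $E_C[W]\le E_Q[W]+2\delta$;*

*(c) the distributions of the root summary under $C$ and $Q$ have total variation distance at most γ.*

**Proof.** A *partial solution* at $S$ is a set $C\subseteq P_S$. For nodes $S'$ in the subtree of $S$, let $\bar u_C(S')=\prod_{z\in C\cap P_{S'}}(1-v_z)$. The *key* of $C$ has three parts:

- its size;
- its *charge*, which is the sum of $\lceil(k/\delta)\ell_{2M}(S')\bar u_C(S')\rceil$ over this subtree;
- the probability of each summary at $S$, rounded down to a multiple of $\gamma/(2k\Gamma)$.

We process the merge tree from the leaves upward. At a leaf $p$, generate every canonical subset of $P_p$ of size at most $k$. If $p$ is a non-hub, retain only those with $q_p\le\gamma$. At an internal node, generate every union of one stored solution from each child.

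At every node, discard solutions of size above $k$ or charge above $2k/\xi+2k$. For each remaining key, store one solution minimizing $\bar u_C(S)$. The list consists of the solutions of size $k$ stored at the root.

The numbers of keys and of leaf solutions are polynomial in $k$. The exact summary distribution of a union is computed from those of its two parts. To evaluate $E_C[U]$, use the root summary for the terms involving Ψ and $\mathbf 1[|F|\ge2]$, and use (3) for $W$. Independence of failures gives $E_C[Z]$ and, by convolution, the distribution of $|F|$. Only forming the classes and selecting their most reliable points depend on $n$, and these steps take $O(nk)$ time.

Now fix $Q$, and put $Q_S=Q\cap P_S$. By (B) and (3), the charge of $Q$ is at most
$$(k/\delta)E_Q[W]+2k\le2k/\xi+2k.$$
We claim that each node $S$ stores a solution with the same size as $Q_S$, no larger charge, and no larger $\bar u(S)$. Moreover, its summary distribution is within total variation distance $m_S\gamma/(2k)$ of that of $Q_S$, where $m_S$ is the number of nodes in the subtree of $S$.

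At a leaf, $Q_S$ itself is generated. At an internal node, take the union of the solutions provided by induction. Its value $\bar u(S)$ is the product of the values at the children, so it is no larger than that of $Q_S$. Consequently its charge is no larger either. By independence, its total variation error is at most the sum of the errors at the children.

In both cases the generated solution is not discarded. Replacing it by the stored solution with the same key preserves size and charge, does not increase $\bar u(S)$, and adds at most $\gamma/(2k)$ to the error. This proves the claim.

At the root, the claim gives (c). It also gives (b), since $E_C[W]$ is at most $\delta/k$ times the charge of $C$. Property (a) follows from (A) and the rule at the leaves. ◀

### 3.5 Choosing the Parameters

Define $g(s)=1-s+s\ln s$ for $0<s\le1$. This function is decreasing and takes values in $[0,1]$.

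▶ **Observation 10.** *If $\Pr_C[F=\emptyset]\ge s>0$, then $\sum_pq_p(C)\le\ln(1/s)$ and $\Pr_C[|F|\ge2]\le g(s)$.*

**Proof.** Let $s'=\prod_p(1-q_p)\ge s$. We use $q\le-\ln(1-q)\le q/(1-q)$. The first inequality proves the first claim. The second gives
$$\Pr[|F|=1]=s'\sum_p\frac{q_p}{1-q_p}\ge-s'\ln s'.$$
Hence $\Pr[|F|\ge2]\le g(s')\le g(s)$. ◀

The next lemma determines the approximation ratio. For $0<\eta<2/5$, let $\alpha_\eta=2/(1-e^{-4/5+2\eta})$. This tends to α as $\eta\to0$.

▶ **Lemma 11.** *There are $s\in[\eta,1]$ and $\tau>0$ such that $\Pr[T\le\tau]\ge s$ and*
$$2E[\max\{\tau,T\}]+\tau(1+2g(s))\le\alpha_\eta\mathrm{OPT}.\tag{6}$$

**Proof.** Let $\tau(s)=\min\{y:\Pr[T\le y]\ge s\}$. This is a step function, and it is positive by (2). Put $Y(s)=\int_s^1\tau(y)\,dy$. Then $Y(s)\le\mathrm{OPT}$ and $E[\max\{\tau(s),T\}]=s\tau(s)+Y(s)$. For $\tau=\tau(s)$, the left side of (6) is therefore
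$$a(s)\tau(s)+2Y(s),\qquad\text{where }a(s)=3+2s\ln s.$$

We average this expression over $s\in[\eta,1]$. Let $A(s)=\int_\eta^s2\,dy/a(y)$, and use the weight $w(s)=e^{-A(s)}/a(s)$. Except at finitely many points, $w\cdot(a\tau+2Y)=-(e^{-A}Y)'$. Thus
$$\int_\eta^1w\cdot(a\tau+2Y)=Y(\eta)\le\mathrm{OPT},\qquad\int_\eta^1w=\frac{1-e^{-A(1)}}2.$$

Since $\int_0^1a=5/2$, the Cauchy–Schwarz inequality gives $\int_0^11/a\ge2/5$. As $a\ge1$, it follows that $A(1)\ge4/5-2\eta$. The weighted average is thus at most $\alpha_\eta\mathrm{OPT}$, so some $s$ satisfies (6). ◀

▶ **Theorem 12.** *Let $\alpha=2/(1-e^{-4/5})$ and fix $\varepsilon>0$. For every instance of Faulty k-Center in a metric space satisfying (1), one can deterministically compute a set $C$ of $k$ centers with $\mathrm{cost}(C)\le(\alpha+\varepsilon)\mathrm{OPT}$. The running time is $O(nk^c)$, where $c$ and the hidden constant depend only on ε.*

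**Proof.** Choose η with $\alpha_\eta\le\min\{4,\alpha+\varepsilon/2\}$, and put $\lambda=\ln(2/\eta)$. Let $\xi\le\eta/2$ be the reciprocal of a sufficiently large integer, to be fixed at the end. Put $i_0=1/\xi$ and $i_1=\lceil i_0e^{4/\xi}\rceil$.

*The algorithm.* Compute Ω by Lemma 5. Try every combination of:

- $\mu=\Omega/2^j$, for integers $0\le j\le\lceil\log_2(10k)\rceil$;
- an integer $i\in[i_0,i_1]$, with δ, $M$, and γ given by (4);
- $t\in\{\delta,2\delta,\dots,2\mu\}$ with $t<\Lambda$.

For each combination, run Lemma 7. If it returns a dispersed net $N$, run Lemma 9 for every $H\subseteq N$ with $|H|\le\lambda/\gamma$. Among all sets listed, return one with the smallest computed value $E_C[U]$. If none is listed, return any $k$ points.

There are polynomially many trials in $k$. The quantities $i$, $M/\delta$, and $|H|$ are bounded in terms of ε, so the running time is as claimed. By Lemma 8, every computed value bounds the cost of its set from above. It suffices to exhibit one trial that lists a set with a small value.

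*A good trial.* Take $\mu\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Summing a geometric series in each realization gives
$$\sum_{i\ge1}2^i\Pr[T>2^{i-1}\mu]\le4E[T]/\mu\le4.$$
On the other hand, $\sum_{i=i_0}^{i_1}\xi/i>4$. Hence some $i\in[i_0,i_1]$ satisfies
$$\Pr[T>M/2]\le\gamma.\tag{7}$$

Take $s$ and τ from Lemma 11, and round τ up to a multiple $t$ of δ. By (6), $3\tau\le4\,\mathrm{OPT}$, so $t\le2\mu$. If $t\ge\Lambda$, then every solution costs at most $2\Lambda\le2\tau+2\delta\le\alpha_\eta\mathrm{OPT}+2\delta$, which is within the bound proved below. So assume $t<\Lambda$.

Whenever $T\le t$, the set $R^*$ is nonempty and covers $P$ with radius $t$. This has positive probability, so $P$ has no $k+1$ points that are pairwise more than $2t$ apart. Lemma 7 therefore returns a dispersed net, and $\Pr_{C^*}[F=\emptyset]\ge s$. Let
$$H=\{p\in N:q_p(C^*)>\gamma\}.$$
Observation 10 gives $|H|\le\lambda/\gamma$, so this set is tried.

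*Bounds for the optimal solution.* If $R^*\ne\emptyset$, then $d(p,R^*)\le T$ for all $p$. If $R^*=\emptyset$, then $b_p\le\Lambda=T$. In both cases,
$$\Psi(R^*)\le\max\{\tau,\min\{T,M\}\}+\delta.\tag{8}$$
Together with (7), this gives $\Pr_{C^*}[\Psi\ge M]\le\gamma$.

For $\theta\in[2M,\Lambda+2t)$, the members of $\mathcal K_\theta$ are dead independently of one another. By Lemma 4(b),
$$\Pr[T\le\theta-2t]\le\Pr\nolimits_{C^*}[D_\theta=0]\le\exp(-E_{C^*}[D_\theta]).$$
Here $\theta-2t\ge M$, so $\Pr[T>\theta-2t]\le1/2$ by (7). Using $-\ln(1-y)\le2y$ on $[0,1/2]$, we obtain $E_{C^*}[D_\theta]\le2\Pr[T>\theta-2t]$. Integration gives
$$E_{C^*}[W]\le2E[(T-M)^+]\le2\mu.\tag{9}$$
Since $\tau\le M$, inequalities (8) and (9) combine to
$$E_{C^*}[2\Psi+W]\le2E[\max\{\tau,T\}]+2\delta.\tag{10}$$

*Bounds for a listed solution.* By (5), (9), and the choice of $H$, Lemma 9 applies to $Q=\mathrm{Canon}(C^*)$. Let $C$ be the set it provides. Recall that $0\le\Psi\le M$ and $M\gamma\le\delta$. Lemma 9, (5), (10), and Observation 10 give
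$$\begin{aligned}
E_C[2\Psi+W]&\le2E[\max\{\tau,T\}]+6\delta,\\
\Pr\nolimits_C[|F|\ge2]&\le g(s)+\gamma,\\
\Pr\nolimits_C[\Psi\ge M]&\le2\gamma,\\
\Pr\nolimits_C[F=\emptyset]&\ge s-\gamma\ge\eta/2.
\end{aligned}$$

By the last line and Observation 10, $\sum_pq_p(C)\le\lambda$. Backups are non-hubs, so independence and Lemma 9(a) give
$$E_C[Z]=\sum_{p\text{ with a backup}}q_p(C)\,q_{\nu(p)}(C)\le\gamma\lambda.$$
Using $y^+\le e^y$, we also have
$$E_C[(|F|-i)^+]\le e^{-i}\prod_p\big(1+(e-1)q_p(C)\big)\le e^{2\lambda-i}.$$
Now $M(i+1)\gamma\le2\delta$, and $Me^{-i}=\mu(2/e)^i\le2\mu/i\le2\delta$. Therefore
$$E_C[X]\le4(2+\lambda+e^{2\lambda})\delta.$$

Add these bounds, using $t\le\tau+\delta$ and $2t\gamma\le\delta$. For a constant $K$ depending only on η, we get
$$E_C[U]\le2E[\max\{\tau,T\}]+\tau(1+2g(s))+K\delta\le(\alpha_\eta+2K\xi)\mathrm{OPT}.$$
The last step uses (6) and $\delta\le2\xi\,\mathrm{OPT}$. We may assume $K\ge2$, which also covers the case $t\ge\Lambda$. Choosing $\xi\le\varepsilon/(4K)$ completes the proof. ◀

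## References

1. W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *NIPS*, 2016.
2. B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.*, 34(6):1370–1379, 2005.
3. J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric k-center is log* n-hard to approximate. *J. ACM*, 52(4):538–551, 2005.
4. G. Cormode and A. McGregor. Approximation algorithms for clustering uncertain data. In *PODS*, pages 191–200, 2008.
5. T. Cui, Y. Ouyang, and Z.-J. M. Shen. Reliable facility location design under the risk of disruptions. *Operations Research*, 58(4):998–1011, 2010.
6. E. Fox, H. Huang, and B. Raichel. Clustering with faulty centers. In *ISAAC*, 2022. Journal version in *Computational Geometry*, 117:102052, 2024. Statement numbers refer to the conference version.
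7. J. Gelten, M. Monemizadeh, N. Müller, and A. Munteanu. A linear-time approximation scheme for probabilistic k-center in high dimensions. arXiv:2612.32983, 2026.
8. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38:293–306, 1985.
9. S. Guha and K. Munagala. Exceeding expectations and clustering uncertain data. In *PODS*, pages 269–278, 2009.
10. D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.
11. L. Huang and J. Li. Stochastic k-center and j-flat-center problems. In *SODA*, pages 110–129, 2017.
12. S. Khuller, R. Pless, and Y. J. Sussmann. Fault tolerant k-center problems. *Theor. Comput. Sci.*, 242:237–245, 2000.
13. N. Kumar and B. Raichel. Fault tolerant clustering revisited. In *CCCG*, 2013.
14. J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.
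15. N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 4(4):414–424, 1979.
16. T. Schlömer, D. Heck, and O. Deussen. Farthest-point optimized point sets with maximized minimum distance. In *High Performance Graphics*, 2011.
17. L. V. Snyder and M. S. Daskin. Reliability models for facility location: The expected failure cost case. *Transportation Science*, 39(3):400–416, 2005.
18. S. Thejaswi. On the hardness of approximation of the fair k-center problem. arXiv:2602.16688, 2026.
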